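# Optimal control of finite-state reaction networks with link capacities at every control time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Ouyang and Tu found that slowly steering a finite-state reaction network with a fixed rate capacity on each link costs at least $\mathcal L^2/\tau$ to leading order, where $\mathcal L$ is a geodesic distance and $\tau$ is the control time. We remove the slow-driving assumption for every connected network with finite capacities and every pair of distinct, strictly positive distributions. Above the shortest control time $\tau_c$, the optimal protocol exists, is unique, and obeys a nonlinear Kirchhoff law. Its cost lies between $\mathcal L^2/(\tau+T_-/2)$ and, for $\tau>T_+$, $\mathcal L^2/(\tau-T_+)$. The times $T_\pm$ are read off the geodesic, and their coefficients are optimal. The adiabatic formula is the first term of a series that converges for large $\tau$, and one analytic function gives the costs of a process and its reverse. We also characterize $\tau_c$, prove that the cost diverges logarithmically there, and find the coefficient for almost every target.

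---

Changing the state of a molecular system in finite time dissipates free energy. For discrete states, minimizing this cost makes sense only under a kinetic constraint, since faster rates make any change cheaper. A constraint on the total activity or mobility leads to an exact solution in terms of a Wasserstein distance [1,2]. Constraints on individual reactions are harder, because the cost of using a link then depends on the changing occupations at its ends.

Zhang, Ouyang and Tu [3] fixed the sum of the two rates on each link. In the adiabatic limit they derived a linear Kirchhoff law, the minimum cost $\mathcal L^2/\tau$, and a lower bound given by effective resistances. Their finite-time protocols were numerical. Under this constraint, the finite-time problem has been solved for two states [4,5], including the logarithmic divergence at the shortest time [6].

For general networks, finite-time optimality conditions are known when the geometric mean of the two rates is fixed [7,8], and conservative driving is then nearly optimal [9]. Kobayashi, Robin and Horiguchi [10] derived Hamilton–Jacobi–Bellman and Pontryagin equations for reaction networks, assuming that trajectories stay positive. Shortest times under bounds on escape rates were found in [11].

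This paper solves the problem of [3] on an arbitrary connected network at every control time, and shows how far the dissipation length controls the exact cost. The proofs are in the Supplementary Materials (SM).

***The control problem.*** Take a connected graph on $N\ge2$ states. Sums $\sum_{ij}$ run over ordered pairs of linked states. The master equation and the dissipation rate are

$$
\dot P_i=-\sum_jJ_{ij},\qquad J_{ij}=P_ik_{ij}-P_jk_{ji},\qquad 
\dot S=\frac12\sum_{ij}J_{ij}\ln\frac{P_ik_{ij}}{P_jk_{ji}} .\tag{1}
$$

A *protocol* is a choice of measurable rates $k_{ij}(t)\ge0$ with

$$
\frac{k_{ij}}{C_{ij}}+\frac{k_{ji}}{C_{ji}}=1,\qquad 0<C_{ij}<\infty .\tag{2}
$$

The constraint of [3] is the case $C_{ij}=C_{ji}$.

In all the theorems, $p\ne q$ are strictly positive distributions. Let $\mathcal C_\tau=\mathcal C_\tau(p,q)$ be the infimum of $\int_0^\tau\dot S\,dt$ over protocols with $P(0)=p$ and $P(\tau)=q$, with $\inf\emptyset=\infty$. Let $\tau_c=\tau_c(p,q)$ be the infimum of the times for which such a protocol exists.

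***A convex form of the dissipation.*** Define the maximal current $a_{ij}=C_{ij}P_i$ and the *load* $x_{ij}=J_{ij}/a_{ij}$. Solving (2) and the definition of $J_{ij}$ for the rates gives

$$
k_{ij}=C_{ij}\,\frac{a_{ji}+J_{ij}}{a_{ij}+a_{ji}} .\tag{3}
$$

Protocols therefore correspond to pairs $(P,J)$, with $J$ antisymmetric, that satisfy $\dot P_i=-\sum_jJ_{ij}$ and the linear inequalities $J_{ij}\le C_{ij}P_i$. These imply $P_i(t)\ge p_ie^{-t\sum_jC_{ij}}>0$.

By (3), $P_ik_{ij}/(P_jk_{ji})=(1-x_{ji})/(1-x_{ij})$. Hence, exactly,

$$
\dot S=\sum_{ij}a_{ij}f(x_{ij}),\qquad f(x)=-x\ln(1-x).\tag{4}
$$

Here $f\ge0$, $f(1)=\infty$, and $f''=(1-x)^{-1}+(1-x)^{-2}>0$. Each term is the perspective of a convex function, so $\dot S$ is jointly convex in $(P,J)$. Using density and current to expose convexity is the idea of Benamou and Brenier [12].

***The nonlinear circuit law.*** The Pontryagin equations of (4) determine the optimum completely.

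**Theorem 1.** *For every $\tau>\tau_c$, the system*

$$
V_i-V_j=f'(x_{ij})-f'(x_{ji}),\qquad
\dot P_i=-\sum_jJ_{ij},\qquad
\dot V_i=\sum_j\frac{C_{ij}x_{ij}^2}{1-x_{ij}},\tag{5}
$$

*with $P(0)=p$ and $P(\tau)=q$, has exactly one solution with $P_i>0$ and $x_{ij}<1$, up to a constant added to $V$. This solution is analytic in $t$. Its rates (3) form the optimal protocol, which is unique up to null sets of times, and*

$$
\mathcal C_\tau=V(0)\cdot p-V(\tau)\cdot q .
$$

Since $f'(x)=2x+O(x^2)$, the first equation reduces at small loads to the linear law of [3], up to the normalization of $V$.

***Dissipation length at finite time.*** The dissipation length is defined by

$$
\mathcal L^2=\inf\int_0^1\sum_{ij}\frac{J_{ij}^2}{C_{ij}P_i}\,ds ,\tag{6}
$$

over positive paths from $p$ to $q$ with $dP_i/ds=-\sum_jJ_{ij}$. For symmetric capacities this is the length $\mathcal L_m$ of [3]. It is also a discrete transport distance in the sense of Maas [13], built from the harmonic mean.

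We show in SM I that (6) has a unique minimizer $(P^0,J^0)$, the *geodesic*, which is positive and analytic. Define

$$
\xi_{ij}=\frac{J^0_{ij}}{C_{ij}P^0_i},\qquad 
\theta_\pm(s)=\max_{ij}\bigl(\pm\xi_{ij}(s)\bigr),\qquad 
T_\pm=\int_0^1\theta_\pm\,ds .
$$

Thus $T_+$ and $T_-$ are the shortest times in which the capacities allow the geodesic, with its currents, to be run forward and backward.

**Theorem 2.** *For every $\tau>0$ in the first inequality, and every $\tau>T_+$ in the second,*

$$
\boxed{\ \frac{\mathcal L^2}{\tau+T_-/2}\ \le\ \mathcal C_\tau\ \le\ \frac{\mathcal L^2}{\tau-T_+}\ }\tag{7}
$$

*Neither the coefficient $1/2$ of $T_-$ nor the coefficient $1$ of $T_+$ can be replaced by a smaller universal constant. Moreover,*

$$
T_\pm\le D^2\Bigl(1+\frac14\ln\frac1{p_{\min}q_{\min}}\Bigr),\tag{8}
$$

*where $D$ is the diameter of the graph when link $ij$ has length $\pi/\sqrt{\min(C_{ij},C_{ji})}$.*

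In other words, $\mathcal L^2/\mathcal C_\tau-\tau$ stays in $[-T_+,T_-/2]$ for all $\tau>0$. The adiabatic formula is correct up to a bounded shift of the control time. On a fixed network, that shift grows at most logarithmically as the endpoints approach the boundary of the simplex.

The corrections also have an exact analytic structure.

**Theorem 3.** *There is a real-analytic function $W$ on $\bigl(-1/\tau_c(q,p),\,1/\tau_c(p,q)\bigr)$, tending to $+\infty$ at both ends, such that*

$$
\tau\,\mathcal C_\tau(p,q)=W(1/\tau),\qquad \tau\,\mathcal C_\tau(q,p)=W(-1/\tau)
$$

*above the respective shortest times. For all sufficiently large $\tau$ the cost is given by a convergent series*

$$
\mathcal C_\tau=\frac{\mathcal L^2}{\tau}+\frac1{2\tau^2}\int_0^1\sum_{ij}C_{ij}P_i^0\,\xi_{ij}^3\,ds+\sum_{n\ge2}\frac{w_n}{\tau^{n+1}} .\tag{9}
$$

*The protocol that follows the geodesic at constant speed has cost $\mathcal C_\tau+O(\tau^{-3})$.*

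The protocol of [3] is therefore optimal to one order beyond the accuracy of its cost formula.

***A finite-time Kirchhoff bound.*** The bound $\Sigma_{kh}$ of [3] was derived for slow driving. It holds at every speed and can be strengthened.

**Proposition 4.** *If $C_{ij}=C_{ji}$, then for every $\tau>0$,*

$$
\mathcal C_\tau\ \ge\ \min_\Phi\sum_{ij}2\Phi_{ij}\operatorname{artanh}\frac{\Phi_{ij}}{C_{ij}\tau}\ >\ \min_\Phi\sum_{ij}\frac{2\Phi_{ij}^2}{C_{ij}\tau}=\Sigma_{kh}.\tag{10}
$$

*The minima run over antisymmetric $\Phi$ with $\sum_j\Phi_{ij}=p_i-q_i$. An artanh term is $+\infty$ if $|\Phi_{ij}|\ge C_{ij}\tau$.*

This is a link-by-link counterpart of the artanh bound for total activity [1].

***The fastest transport.*** Let $\mathcal R_T$ be the set of distributions reachable from $p$ at time $T$. It is governed by the piecewise linear equation

$$
\dot\psi_i=\sum_jC_{ij}(\psi_i-\psi_j)_+ ,\qquad z_+=\max(z,0).\tag{11}
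$$

Call $q$ *regular* if, for some nonconstant vector $w$, it lies in the relative interior of the set of minimizers of $w\cdot P$ on $\mathcal R_{\tau_c}$. That set may be a single point. For regular $q$, solve (11) with $\psi(\tau_c)=w$ and put

$$
Q=\inf\int_0^{\tau_c}\sum_{ij:\ \psi_i(t)>\psi_j(t)}J_{ij}\,dt ,\tag{12}
$$

where the infimum is over protocols that reach $q$ at time $\tau_c$. In all these protocols the links counted in (12) run one way, so $Q$ is the least mean number of jumps across those links.

**Theorem 5.**

*(a) For $T>0$, $\mathcal R_T$ is a convex body in the hyperplane $\sum_iP_i=1$, with boundary $\{q:\tau_c(p,q)=T\}$. One has $\tau_c\le T$ if and only if $\psi(T)\cdot q\ge\psi(0)\cdot p$ for every solution of (11).*

*(b) $\mathcal C_\tau=\infty$ for $\tau\le\tau_c$. There are $c,K>0$ such that $c\ln(1/\delta)\le\mathcal C_{\tau_c+\delta}\le K\ln(1/\delta)$ for all small $\delta>0$.*

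*(c) If $q$ is regular, then as $\delta\downarrow0$,*

$$
\mathcal C_{\tau_c+\delta}=Q\ln(1/\delta)+O\bigl(\ln\ln(1/\delta)\bigr).\tag{13}
$$

*For each $T>0$, almost every point of $\partial\mathcal R_T$ is regular with respect to surface measure.*

***A 3-state network.*** Consider the "Phase I" example of [3], with $p=(0.8,0.1,0.1)$, $q=(0.1,0.8,0.1)$, and symmetric capacities $C_{12}=5$, $C_{13}=C_{23}=10$. That paper estimates $\tau_c\approx0.208$ and reports a numerical value of $0.23$.

Solve (11) with $\psi(t_1)=(1,0,1)$. Then $\psi_2\equiv0$, and $\psi_1,\psi_3$ stay positive because $0\le\dot\psi_i\le20\psi_i$. At any zero of $\psi_3-\psi_1$ its derivative is $5\psi_1>0$, so $t_1$ is the only zero.

The corresponding protocol runs $1\to2$ and $3\to2$ at full rate throughout. It runs $1\to3$ at full rate until $t_1$, and then $3\to1$ for a further time $r$. It ends at $q$ when

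$$
0.8e^{-15t_1}=\tfrac16e^{5r}-\tfrac1{15}e^{20r},\qquad 
1.7e^{-10t_1}-1.6e^{-15t_1}=0.1e^{20r}.
$$

Numerically, $t_1\approx0.1644$ and $r\approx0.0328$. By identity (S6) below, the endpoint is the unique minimizer of $\psi(t_1+r)\cdot P$ on $\mathcal R_{t_1+r}$. Thus $q$ is regular, $\tau_c=t_1+r\approx0.197$, and $Q\approx1.23$. The fastest protocol overfills the intermediate state and then reverses one link.

***Discussion.*** Although the dissipation length comes from an expansion near equilibrium, it bounds the exact cost with constants independent of the network. The two shifts in (7) have different origins. The time $T_+$ reflects the limited rate at which a state can be emptied. The time $T_-$ reflects that quickly filling a rare state is cheaper than linear response predicts.

The proofs use a linear master equation, positive endpoints, and finite capacities in both directions. They do not cover the gene circuit of [3], whose binding rates are unbounded. For nonregular targets, we determine the order of the divergence at $\tau_c$ but not its coefficient.

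---

# Supplementary Materials

We write $\operatorname{osc}V=\max_iV_i-\min_iV_i$.

## I. Existence, uniqueness and analyticity

### A. The rescaled problem

For real $\epsilon$, set

$$
f_\epsilon(x)=x^2\int_0^1\frac{dv}{1-v\epsilon x}\quad\text{if }\epsilon x<1,
$$

and $f_\epsilon(x)=\infty$ otherwise. Then $f_0(x)=x^2$, and $f_\epsilon(x)=f(\epsilon x)/\epsilon^2$ for $\epsilon\neq0$.

On $\{\epsilon x<1\}$ this function is jointly analytic, with $f_\epsilon''>0$ and $f_\epsilon'(0)=0$. The derivative $f_\epsilon'$ maps its domain onto $\mathbb R$, so its inverse is analytic in $(\epsilon,y)\in\mathbb R^2$. The Legendre transform satisfies

$$
f_\epsilon^*(f_\epsilon'(x))=\frac{x^2}{1-\epsilon x}\ge0 .
$$

A *path* is a positive Lipschitz distribution $P(s)$ on $[0,1]$, together with a bounded measurable antisymmetric $J$ such that $P_i'=-\sum_jJ_{ij}$. Define

$$
\mathcal A_\epsilon=\int_0^1\sum_{ij}a_{ij}f_\epsilon(x_{ij})\,ds,\qquad 
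W(\epsilon,p,q)=\inf_{\text{paths from }p\text{ to }q}\mathcal A_\epsilon .
$$

Rescaling $t=\tau s$ in (4), and reversing paths, gives

$$
W(1/\tau,p,q)=\tau\mathcal C_\tau,\qquad W(0,p,q)=\mathcal L^2,\qquad W(-\epsilon,p,q)=W(\epsilon,q,p).\tag{S1}
$$

Let $\Omega$ be the set of triples $(\epsilon,p,q)$ for which some path has $\operatorname{ess\,sup}\epsilon x_{ij}<1$ for all $ij$. Here $p=q$ is allowed.

Given such a path and nearby endpoints $\tilde p,\tilde q$, add $(1-s)(\tilde p-p)+s(\tilde q-q)$ to $P$. Restore the continuity equation with a small constant current on a spanning tree. This shows that $\Omega$ is open and that $W$ is locally bounded on $\Omega$.

Linear interpolation shows that $\Omega$ contains every $(0,p,q)$. Also, $\Omega$ is stable under $\epsilon\mapsto\lambda\epsilon$ for $0\le\lambda\le1$. Hence it is connected.

Slowing a protocol uniformly keeps its loads away from $1$. Conversely, a protocol with loads bounded away from $1$ can be accelerated. Therefore

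$$
(1/\tau,p,q)\in\Omega\iff\tau>\tau_c(p,q).\tag{S2}
$$

In particular $\tau_c<\infty$. For $p\ne q$ we have $\tau_c>0$, because the rates are bounded.

### B. Solutions of the circuit equations are optimal

Consider the system

$$
V_i-V_j=y_{ij}-y_{ji},\quad y_{ij}=f_\epsilon'(x_{ij}),\quad 
P_i'=-\sum_jJ_{ij},\quad V_i'=\sum_jC_{ij}f_\epsilon^*(y_{ij}).\tag{S3}
$$

We use $V$ as a dual certificate, as is done for discrete transport distances in [14]. Take a solution, with loads $\bar x$. Since $V_i-y_{ij}$ is symmetric in $i,j$, every antisymmetric $J$ satisfies

$$
\sum_{ij}V_iJ_{ij}=\sum_{ij}y_{ij}J_{ij}.\tag{S4}
$$

So along any path $(P,J)$, with any endpoints,

$$
-\frac{d}{ds}(V\cdot P)=\sum_{ij}a_{ij}\bigl[x_{ij}y_{ij}-f_\epsilon^*(y_{ij})\bigr]\le\sum_{ij}a_{ij}f_\epsilon(x_{ij}),\tag{S5}
$$

with equality exactly when $x=\bar x$.

The solution is therefore a minimizer for its own endpoints, and $W=V(0)\cdot p-V(1)\cdot q$. Any other minimizer has $x=\bar x$ almost everywhere. The linear equation $P_i'=-P_i\sum_jC_{ij}\bar x_{ij}$ then fixes $P$, and hence $J$. Finally, (S3) fixes $V$ up to one constant.

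### C. Solutions exist throughout $\Omega$

For $P>0$, the expression $y_{ij}-y_{ji}$ is a function of $J_{ij}$ with positive derivative and range $\mathbb R$. So the first equation of (S3) determines $J$ analytically from $(\epsilon,P,V)$. The remaining equations form the analytic Hamiltonian system $P'=-H_V$, $V'=H_P$, with

$$
H(P,V)=\max_{J\text{ antisymmetric}}\sum_{ij}\bigl[V_iJ_{ij}-a_{ij}f_\epsilon(J_{ij}/a_{ij})\bigr].
$$

The bracket is jointly concave in $(P,J)$, so $H$ is concave in $P$. The matrix $H_{VV}$ is a graph Laplacian with positive weights.

Let $\Omega'\subset\Omega$ be the set of triples for which (S3) has a solution from $p$ to $q$. It contains all triples with $p=q$.

*The set $\Omega'$ is open.* The linearized system satisfies

$$
\frac d{ds}(\delta V\cdot\delta P)=\delta P\cdot H_{PP}\,\delta P-\delta V\cdot H_{VV}\,\delta V ,
$$

and both contributions are nonpositive. If $\delta P(0)=\delta P(1)=0$, both vanish identically. Since the graph is connected, $\delta V(0)$ is then a constant vector.

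With the normalization $V_N(0)=0$, the map $V(0)\mapsto P(1)$ acts between spaces of dimension $N-1$, so its derivative is invertible. The analytic implicit function theorem gives solutions for nearby $(\epsilon,p,q)$, depending analytically on these parameters.

*The set $\Omega'$ is closed in $\Omega$.* Fix a point of $\Omega$ and a ball of radius $2\rho$ around it, with closure in $\Omega$, on which $W\le M$. Take a solution whose parameters lie in the concentric ball of radius $\rho$. For $|\tilde p-p|\le\rho$, inequality (S5) gives

$$
V(0)\cdot\tilde p-V(1)\cdot q\le M,\qquad\text{while}\qquad V(0)\cdot p-V(1)\cdot q=W\ge0 .
$$

Thus $V(0)\cdot(\tilde p-p)\le M$ for all these $\tilde p$, and so $\operatorname{osc}V(0)\le K:=2M/\rho$. Varying $q$ gives the same bound on $\operatorname{osc}V(1)$.

Normalize $V(0)\cdot p=0$, so that $V(1)\cdot q\le0$. Each $V_i$ is nondecreasing, hence

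$$
-K\le V_i(0)\le V_i(s)\le V_i(1)\le K .
$$

The numbers $y_{ij}$ and $y_{ji}$ have opposite signs, so $|y_{ij}|\le|V_i-V_j|\le2K$. This bounds the loads and therefore $(\ln P_i)'=-\sum_jC_{ij}x_{ij}$.

All these solutions thus stay in one compact subset of $\{P>0\}\times\mathbb R^N$. When their parameters converge, the Arzelà–Ascoli theorem gives a solution for the limit.

Since $\Omega$ is connected, $\Omega'=\Omega$.

### D. Proof of Theorems 1 and 3

For $\epsilon=1/\tau$, system (S3) becomes (5) on setting $t=\tau s$ and dividing $J$ and $V$ by $\tau$. Together with (S2), Sections B and C prove Theorem 1.

For $\epsilon=0$ they give the unique positive analytic geodesic and a potential $V^0$ with

$$
V^0_i-V^0_j=2(\xi_{ij}-\xi_{ji}),\qquad (V_i^0)'=\sum_jC_{ij}\xi_{ij}^2,\qquad \mathcal L^2=V^0(0)\cdot p-V^0(1)\cdot q .
$$

Conservation of $H$ gives $\sum_{ij}C_{ij}P^0_i\xi_{ij}^2=\mathcal L^2$ for every $s$.

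The function $W=V(0)\cdot p-V(1)\cdot q$ is analytic on $\Omega$. Equations (S1) and (S2) give the interval and the identities in Theorem 3. The divergence at its ends is Theorem 5(b), proved below.

Finally, $\mathcal A_\epsilon[P^0,J^0]-W(\epsilon)$ is analytic near $0$, nonnegative, and zero at $0$. It is therefore $O(\epsilon^2)$. Since $f_\epsilon(x)=x^2+\epsilon x^3/2+O(\epsilon^2)$, this proves (9) and the last assertion of Theorem 3. ∎

## II. Comparison with the dissipation length

### A. The upper bound

Let $T=\tau-T_+>0$. Run the geodesic with the clock $dt/ds=T+\theta_+(s)$. The duration is $\tau$, and the loads are $x_{ij}=\xi_{ij}/(T+\theta_+)<1$. Since $f(x)\le x^2/(1-x_+)$,

$$
f(x_{ij})\frac{dt}{ds}\le\frac{\xi_{ij}^2}{T}.
$$

Multiplying by $C_{ij}P_i^0$, summing and integrating gives $\mathcal C_\tau\le\mathcal L^2/T$.

### B. The lower bound

**Lemma S1.** *For all real $y$, $(4+y)f^*(y)\le y^2$.*

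*Proof.* Write $y=f'(x)$ with $1-x=e^u$. Then $y=e^{-u}-1-u$ and $f^*(y)=2\cosh u-2$. Hence

$$
y^2-(4+y)f^*(y)=u^2+2u\sinh u-6(\cosh u-1)=\sum_{n\ge2}\frac{4n-6}{(2n)!}u^{2n}\ge0 .\qquad∎
$$

We now change the clock of the potential. Let $T=\tau+T_-/2$. Since $\int_0^1(T-\theta_-/2)_+\,ds\ge\tau$, there is $\kappa\in(0,1]$ such that

$$
\omega=\kappa\,(T-\theta_-/2)_+
$$

has integral $\tau$. Put $t(s)=\int_0^s\omega$ and $y_{ij}=2\xi_{ij}/T$.

Where $\omega>0$, we have $\omega\le T+\xi_{ij}/2=T(4+y_{ij})/4$. Lemma S1 and $f^*\ge0$ give

$$
\omega f^*(y_{ij})\le\xi_{ij}^2/T .
$$

This also holds where $\omega=0$.

Take any protocol from $p$ to $q$ of duration $\tau$, and evaluate its $P$, $a$, $x$ and $\dot S$ at $t(s)$. By (S4), for almost every $s$,

$$
\begin{aligned}
-\frac d{ds}\frac{V^0(s)\cdot P(t(s))}{T}
&=\sum_{ij}a_{ij}\Bigl[\omega x_{ij}y_{ij}-\frac{\xi_{ij}^2}T\Bigr]\\
&\le\omega\sum_{ij}a_{ij}\bigl[x_{ij}y_{ij}-f^*(y_{ij})\bigr]\le\omega\dot S .
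\end{aligned}
$$

Integration gives $\mathcal L^2/T\le\int_0^\tau\dot S\,dt$. This proves (7).

### C. Size of the time shifts

We bound $V=V^0$ by integrating along paths, in the manner of the Li–Yau Harnack inequality [15].

For a link $ij$, put $c_{ij}=\min(C_{ij},C_{ji})$. Let $\alpha$ increase linearly from $0$ to $\pi/2$ on $[s,s+h]$, and let $g=V_i\cos^2\alpha+V_j\sin^2\alpha$. Completing squares gives

$$
-g'\le4\alpha'\sin\alpha\cos\alpha\,(\xi_{ij}-\xi_{ji})-c_{ij}\bigl(\xi_{ij}^2\cos^2\alpha+\xi_{ji}^2\sin^2\alpha\bigr)\le\frac{4\alpha'^2}{c_{ij}} .
$$

Hence $V_i(s)-V_j(s+h)\le\pi^2/(c_{ij}h)$. Chain this along a shortest path, giving each link a time proportional to $c_{ij}^{-1/2}$. For all states $k,l$ we obtain

$$
V_k(s)-V_l(s+h)\le D^2/h .
$$

For $k=l$ this follows from monotonicity. In particular, $\mathcal L\le D$.

Constant speed and the Cauchy–Schwarz inequality give, on each link,

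$$
|V_i(0)-V_j(0)|\le\frac{2\sqrt2\,\mathcal L}{\sqrt{c_{ij}p_{\min}}} .
$$

Since $2\sqrt2<\pi$, it follows that $\operatorname{osc}V(0)\le D^2/\sqrt{p_{\min}}$. The same argument applies at $s=1$. Using monotonicity of each $V_i$,

$$
\begin{aligned}
\max V(0)-\min V(s)&\le D^2\min\bigl(s^{-1},p_{\min}^{-1/2}\bigr),\\
\max V(s)-\min V(1)&\le D^2\min\bigl((1-s)^{-1},q_{\min}^{-1/2}\bigr).
\end{aligned}
$$

The left sides add up to at least $\operatorname{osc}V(s)$, because $\max V(0)-\min V(1)\ge\mathcal L^2\ge0$. Also $\theta_\pm\le\frac12\operatorname{osc}V$, because $\xi_{ij}$ and $\xi_{ji}$ have opposite signs. Since $\int_0^1\min(s^{-1},m)\,ds=1+\ln m$ for $m\ge1$, we obtain (8).

### D. Sharpness

Take two states with $C_{12}=C_{21}=1$ and $p_1>q_1$. The geodesic current $j=J^0_{12}$ is positive, with $\xi_{12}=j/P_1^0$ and $\xi_{21}=-j/P_2^0$. Therefore

$$
T_+=\ln(p_1/q_1)=\tau_c,\qquad T_-=\ln(q_2/p_2).
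$$

No protocol exists for $\tau<T_+$, so the coefficient of $T_+$ cannot be lowered.

The integrand in (9) equals $\mathcal L^2(\xi_{12}+\xi_{21})$. Hence

$$
\mathcal L^2/\mathcal C_\tau-\tau\longrightarrow(T_--T_+)/2\qquad(\tau\to\infty).
$$

With $p_2=\eta$ and $q_2=2\eta$, we have $T_-=\ln2$ and $T_+\to0$ as $\eta\to0$. So the coefficient of $T_-$ cannot be lowered either. This completes Theorem 2. ∎

### E. Proof of Proposition 4

For symmetric capacities, put $u=k_{ij}/C_{ij}$ and $b=P_j/(P_i+P_j)$. Then

$$
\ln\frac{P_ik_{ij}}{P_jk_{ji}}=\int_b^u\frac{dz}{z(1-z)},\qquad 
|u-b|=\frac{|J_{ij}|}{C_{ij}(P_i+P_j)}\ge\frac{|J_{ij}|}{C_{ij}} .
$$

Among intervals of length $\ell$, the integral is smallest for the one centered at $1/2$, where it equals $4\operatorname{artanh}\ell$. Thus

$$
\dot S\ge\sum_{ij}2J_{ij}\operatorname{artanh}(J_{ij}/C_{ij}).
$$

Jensen's inequality with $\Phi=\int_0^\tau J\,dt$ gives the first inequality in (10). The first minimum is attained when finite, and $\Phi\ne0$ because $p\ne q$. The second inequality then follows from $z\operatorname{artanh}z>z^2$ for $z\neq0$. ∎

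## III. Control near the shortest time

### A. Reachable sets

The admissible currents on $[0,T]$ form a bounded, closed, convex subset of $L^2$, which is weakly compact. The endpoint is a continuous affine function of the current. So $\mathcal R_T$ is compact and convex.

These sets increase with $T$, since one can wait with $J=0$. They vary continuously with $T$, since $\dot P$ is bounded. Hence $q\in\mathcal R_T$ exactly when $\tau_c\le T$.

If $\tau_c<T$, then $q$ is interior to $\mathcal R_T$ by (S2) and the openness of $\Omega$. This includes $q=p$. Conversely, an interior point can be written as $q=(1-\lambda)q'+\lambda p$ with $q'\in\mathcal R_T$ and $0<\lambda<1$. Mixing a trajectory ending at $q'$ with the constant trajectory gives $1-x_{ij}\ge\lambda p_i$. So $\tau_c<T$ by (S2).

For any $w$, the globally Lipschitz equation (11) has a unique solution with $\psi(T)=w$. Put $\Delta_{ij}=(\psi_i-\psi_j)_+$ and $z_{ij}=1-x_{ij}\ge0$. Antisymmetry gives $\sum_{ij}\psi_iJ_{ij}=\sum_{ij}\Delta_{ij}J_{ij}$. Every protocol therefore satisfies

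$$
w\cdot P(T)-\psi(0)\cdot p=\int_0^T\sum_{ij}\Delta_{ij}\,a_{ij}z_{ij}\,dt\ \ge0 .\tag{S6}
$$

Let $B=\{(i,j,t):\Delta_{ij}(t)>0\}$. Equality holds exactly when $z_{ij}=0$, or equivalently $k_{ji}=0$, almost everywhere on $B$. Call such protocols *saturated*. They exist because $\Delta_{ij}$ and $\Delta_{ji}$ are never both positive.

Thus $\min_{\mathcal R_T}w\cdot P=\psi(0)\cdot p$. A compact convex set is the intersection of its supporting half-spaces, which proves Theorem 5(a).

### B. Finitely many switches

We write $\int_B$ for summation over $ij$ and integration over $t$ on $B$.

**Lemma S2.** *There are $K,\alpha>0$ such that $\{t\in[0,T]:0<\Delta_{ij}(t)\le\eta\}$ has measure at most $K\eta^\alpha$ for all $ij$ and $\eta>0$. In particular, $\int_B|\ln\Delta|<\infty$.*

*Proof.* The key fact is the non-Zeno property of conewise linear systems [16], which we reprove in this case.

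For a formal power series $g$ in $t-t_0$, let $g_+=g$ if its first nonzero coefficient is positive, and $g_+=0$ otherwise. The coefficients of $g_+$ up to order $n$ depend only on those of $g$ up to order $n$. So (11) recursively determines a formal solution starting at $\psi(t_0)$.

Each difference of its components has a definite formal sign or is zero. The series therefore solves a linear system with constant coefficients, and so converges. It has those same signs just to the right of $t_0$. By uniqueness it equals $\psi$ there. Using the variable $t_0-t$ gives the same conclusion on the left.

By compactness, $[0,T]$ splits into finitely many intervals on each of which every $\Delta_{ij}$ agrees with an entire function. Each such function is identically zero or has finitely many zeros there, all of finite order. ∎

### C. Logarithmic divergence for every target

Set $T=\tau_c$. By part (a), there is a nonconstant $w$ such that $q$ lies in the face $F$ of $\mathcal R_{\tau_c}$ on which $w\cdot P$ is minimal. Since the graph is connected, $B$ has positive measure. Every protocol reaching $q$ at time $\tau_c$ is saturated, so $\mathcal C_{\tau_c}=\infty$.

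Let $\tau=\tau_c+\delta$ with $0<\delta<1$. Below, $c$ and $K$ are positive constants depending only on the network, $p$, $q$ and $w$. For every protocol on $[0,\tau]$ we have $c\le a_{ij}\le K$ and $|x_{ij}|\le K$. Define

$$
M[P]=\int_Ba_{ij},\qquad\text{so that}\qquad c\le M[P]\le K .
$$

*Lower bound.* Suppose a protocol reaches $q$ at time $\tau$. Then $|P(\tau_c)-q|\le K\delta$, and (S6) gives

$$
\int_B\Delta\,a\,z\le K\delta .\tag{S7}
$$

On $B$, the inequalities $z\ln z\ge-1$ and $\ln v\le v$ give

$$
f(1-z)\ge-\ln z-1\ge\ln(1/\delta)+\ln\Delta-\Delta z/\delta-1 .
$$

Multiply by $a$, integrate over $B$, and drop the other nonnegative terms of (4). By (S7) and Lemma S2,

$$
\int_0^\tau\dot S\,dt\ \ge\ M[P]\ln(1/\delta)-K .\tag{S8}
$$

*Upper bound.* Slow a fastest protocol uniformly by the factor $\lambda=\tau_c/\tau$. In terms of its original currents and loads, the new cost is

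$$
\int_0^{\tau_c}\sum_{ij}J_{ij}\ln\frac1{1-\lambda x_{ij}}\,dt .\tag{S9}
$$

Since $\delta/\tau\le1-\lambda x_{ij}\le K$, this is at most $K\ln(1/\delta)+K$. Theorem 5(b) follows.

### D. The coefficient for regular targets

Now suppose $q$ is in the relative interior of $F$. For $q'\in F$, let $Q(q')$ be the infimum of $M[P]$ over protocols reaching $q'$ at time $\tau_c$. These protocols are saturated, so $Q(q)$ equals the number $Q$ in (12).

The function $Q(\cdot)$ is finite and convex on $F$, because $M$ is linear and the admissible pairs $(P,J)$ form a convex set. It has a subgradient at the relative interior point $q$. Thus

$$
Q(q')\ge Q-K|q'-q|\qquad(q'\in F).
$$

*Lower bound.* Take any protocol reaching $q$ at time $\tau$. By (3), $k_{ji}/C_{ji}\le\min(1,z_{ij})$. Split $B$ according to whether $\Delta\le\sqrt\delta$. Lemma S2 and (S7) give

$$
\int_Bk_{ji}\le K\delta^\beta,\qquad \beta=\tfrac12\min(\alpha,1).
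$$

Replace $(k_{ij},k_{ji})$ by $(C_{ij},0)$ on $B$. By Grönwall's inequality, the trajectory on $[0,\tau_c]$ changes by at most $K\delta^\beta$. The new protocol is saturated, so it ends at some $q'\in F$ with $|q'-q|\le K\delta^\beta$.

Hence the original protocol has $M[P]\ge Q-K\delta^\beta$. Inequality (S8) now gives

$$
\mathcal C_\tau\ge Q\ln(1/\delta)-K .
$$

*Upper bound.* Consider the saturated protocol that uses $k_{ij}=C_{ij}/2$ whenever $\psi_i=\psi_j$. It has $z_{ij}\ge c$ outside $B$, and it ends at some $q'\in F$. Regularity gives $q=\mu q'+(1-\mu)q''$ with $q''\in F$ and $0<\mu<1$.

The quantity $a_{ij}z_{ij}=C_{ij}P_i-J_{ij}$ is nonnegative and linear in $(P,J)$. Mixing with a trajectory ending at $q''$ therefore gives a fastest trajectory to $q$ with $z\ge c$ outside $B$, for a smaller $c$.

Give this trajectory weight $\eta$, and give weight $1-\eta$ to a fastest trajectory with $M\le Q+\eta$. The mixture has $M\le Q+K\eta$, and $z\ge c\eta$ outside $B$.

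Insert the mixture in (S9). The set $B$ contributes $M\ln(\tau/\delta)$. Its complement contributes at most $K+K\ln(1/\eta)$. Choosing $\eta=1/\ln(1/\delta)$ gives, for small $\delta$,

$$
\mathcal C_\tau\le Q\ln(1/\delta)+K\ln\ln(1/\delta).
$$

This proves (13). It also shows that $Q$ does not depend on the choice of $w$.

*Almost every target is regular.* For $N=2$, both boundary points of $\mathcal R_T$ are regular. For $N\ge3$ we use Larman's theorem [17]: for a convex body in $\mathbb R^n$, the union of the relative boundaries of its proper faces of positive dimension has zero $(n-1)$-dimensional Hausdorff measure. It is used similarly for conic programs in [18].

Every point of $\partial\mathcal R_T$ lies in a proper exposed face. A nonregular point must lie in the relative boundary of that face. Applying the theorem with $n=N-1$ completes the proof of Theorem 5. ∎
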